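# The Channel Capacity of a Single Band-Limited Fiber Span: the leakage loss is bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one span of lossy, dispersive Kerr fiber, with transmitter and receiver confined to the same band and noise added only at the output. Capacity is defined through long periodic frames. To leading order, four-wave scattering out of the band lowers it by an amount quadratic in the launch power. We prove that the full loss stays bounded: the capacity lies within a constant of Shannon's formula, and the constant does not depend on the power, the noise level or the nonlinear coefficient. Our bound depends on the attenuation and dispersion of the span, and covers both signs of the dispersion. Without dispersion the loss is at most 14 bits/s/Hz, and it does not tend to zero at high power.

## I. Introduction

A linear channel of bandwidth $W$, with signal power $P_0$ and white Gaussian noise of power $P_N$, has the capacity [1]

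$$C=W\log\left(1+\frac{P_0}{P_N}\right).\tag{1}$$

An optical fiber departs from this formula because of its Kerr nonlinearity $\gamma$. Narimanov and Mitra [2] calculated the departure to second order in $\gamma$ and found two terms. The first, $\Delta C_1$, comes from light scattered out of the band. The second, $\Delta C_2$, comes from the mixing of the signal with amplifier noise. Both are proportional to $(\gamma P_0)^2$, and in a link of one span only the leakage term $\Delta C_1$ is present.

What becomes of the leakage loss when $\gamma P_0$ is large? One might expect it to consume the whole growth of (1). The receiver cannot undo the propagation, since it misses part of the spectrum. The transmitter cannot precompensate it by backward propagation, since that would take frequencies outside the band.

Earlier work does not settle the question. Tang [3] evaluated a lower bound for Gaussian signals in a dispersionless fiber. Yousefi and Kschischang [4] argued that spectral broadening drives the spectral efficiency of certain pulse formats to zero. Yousefi [5], working with distributed noise, left the size of the broadening loss open. The capacity is known to be nondecreasing in the power [6] and at most (1) [7]. The lower bounds of the form $\frac12\log P_0$ in [4], [8], [9] allow for in-line noise, but they concern discrete-time models in which no power leaves the band. For a band-limited receiver and a dispersionless model with distributed noise, Kramer [10] showed that at most half of the growth in (1) survives.

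In this paper we show that a single span, with noise only at its output, loses a bounded number of bits per second per hertz at all powers. We treat the full continuous-time equation on periodic frames of length tending to infinity. We know of no earlier bound that recovers the full growth $W\log P_0$ for this channel.

The signals consist of a strong carrier at the edge of the band and a weak sideband, as in the Kramers–Kronig receiver [11]. Here the carrier serves as the pump of a parametric amplifier [12]. We expand in the depth of the modulation, keeping all orders in $\gamma$.

## II. A Fiber Span as an Information Channel

The envelope of the field in a span of length $d$ obeys [12]

$$\frac{\partial A}{\partial z}+\frac i2\beta_2\frac{\partial^2A}{\partial t^2}+\frac\alpha2A=i\gamma|A|^2A,\qquad \gamma>0,\quad\alpha\ge0.\tag{2}$$

As in [2], the band is represented by $M$ frequencies, with $M\to\infty$. Signals have period $T=M/W$, and $\|\cdot\|_p$ is the $L^p$ norm for the average over a period. Let $\Pi$ be the projection onto the modes $e^{2\pi imt/T}$, $0\le m<M$. Any other $M$ consecutive modes give an equivalent channel, because a frequency shift only adds a group delay and a phase.

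The input $x=A(0,\cdot)$ satisfies $\Pi x=x$ and $\mathbb E\|x\|_2^2\le P_0$. The spectrum inside the fiber is unrestricted. The output is

$$y=\Pi\left[e^{\alpha d/2}A(d,\cdot)\right]+Z,\tag{3}$$

where the $M$ Fourier coefficients of $Z$ are independent circular Gaussians of variance $P_N/M$. We define

$$C_M=\frac1T\sup_{p_x}I(x;y),\qquad C=\liminf_{M\to\infty}C_M,\qquad \Delta=\log\left(1+\frac{P_0}{P_N}\right)-\frac CW .$$

Equation (2) conserves $e^{\alpha z/2}\|A\|_2$, so $\Delta\ge0$. The quantity $W\Delta$ is the nonperturbative counterpart of $\Delta C_1$.

We write

$$D=2\pi^2|\beta_2|W^2d,\qquad L_{\rm eff}=\int_0^de^{-\alpha z}dz .$$

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. The letter $K$ denotes an absolute constant, which may change from line to line.

The mode $m=0$ will carry the pump, and the other $J=M-1\ge1$ modes the data. Take symbols $\zeta\in\mathbb C^J$ and a continuous, piecewise smooth spectral shape $w$ on $[0,1]$ with $w(0)=w(1)=0$. Put

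$$S_w\zeta=\sum_{m=1}^Jw\!\left(\frac mM\right)\hat\zeta_m\,e^{2\pi imt/T},\qquad \hat\zeta_m=\frac1J\sum_{j=1}^J\zeta_je^{-2\pi imj/J}.$$

The map $\zeta\mapsto\sqrt J\,\hat\zeta$ is unitary. Extending $\zeta_j$ periodically, we get from Poisson summation

$$S_w\zeta(t)=\frac MJ\sum_{j\in\mathbb Z}\zeta_j\,\check w\!\left(\frac{Mt}T-\frac{Mj}J\right),\qquad \check w(\tau)=\int_0^1w(s)e^{2\pi is\tau}ds.\tag{4}$$

## III. The Dispersionless Model

The mechanism is simplest when $\beta_2=0$. Let

$$\varepsilon=0.08,\qquad A_0^2=\frac{P_0}{1+\varepsilon^2},\qquad \phi=\gamma L_{\rm eff}A_0^2,\qquad \Gamma=|1+i\phi| .$$

We launch $x=A_0(1+u)$, where $u$ occupies the modes $1,\dots,J$ and $\|u\|_\infty\le\varepsilon/\Gamma$. Such an input has power at most $P_0$. The field reaching the filter is $A_0e^{i\phi}$ times

$$(1+u)e^{i\phi r},\qquad r=|1+u|^2-1.\tag{5}$$

A variation $h$ of $u$ changes (5), to first order, by

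$$e^{i\phi r}\left[\big(1+i\phi(1+r)\big)h+i\phi(1+u)^2\bar h\right].\tag{6}$$

At $u=0$ this is $(1+i\phi)h+i\phi\bar h$. The signal $h$ is amplified by $\Gamma$, and the idler $\bar h$ lies entirely outside the band.

Both $|r|$ and $|(1+u)^2-1|$ are at most $(2\varepsilon+\varepsilon^2)/\Gamma$. Hence (6) differs from its value at $u=0$, pointwise, by at most

$$\phi(\Gamma+\phi+2)\,\frac{2\varepsilon+\varepsilon^2}{\Gamma}\,|h|\le3(2\varepsilon+\varepsilon^2)\Gamma|h|\le\frac\Gamma2|h| .$$

The admissible $u$ form a convex set. Integrating along segments, we see that the map from $u$ to the modes $1,\dots,J$ of (5) stretches every $L^2$ distance by at least $\Gamma/2$. It is therefore injective, with Jacobian at least $(\Gamma/2)^{2J}$ in absolute value. This step is a relative of the recovery theorem for companded signals [13].

We choose $u$ as Shannon did for the peak-limited channel [1]. Let $u=S_w\zeta$ with $w(s)=1-|2s-1|$, where the $\zeta_j$ are independent and uniform in the disc of radius $\varepsilon/\Gamma$. The Fourier transform of $|\check w(\tau)|=\frac12\operatorname{sinc}^2(\tau/2)$ equals $1$ at the origin and vanishes outside $(-\frac12,\frac12)$. Since $M/J\le2$, Poisson summation in (4) gives $\|u\|_\infty\le\varepsilon/\Gamma$.

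Each symbol has entropy power $\varepsilon^2/(e\Gamma^2)$. As $M\to\infty$, the spectral shape multiplies this by $\exp(2\int_0^1\log w)=e^{-2}$. The noiseless output coefficients, scaled by $\sqrt J$, thus have limiting entropy power at least

$$\frac{A_0^2\varepsilon^2}{4e^3}>2^{-14}P_0 .$$

In the same coordinates the noise variance is at most $P_N$. The entropy power inequality [1] yields

$$C\ge W\log\left(1+2^{-14}\frac{P_0}{P_N}\right)\qquad(\beta_2=0).\tag{7}$$

## IV. The Expansion about a Pump Wave

Now let $\beta_2\ne0$. Measure distance in units of $d$ and time in units of $(|\beta_2|d/2)^{1/2}$. Let $q$ be the loss-compensated field in units of $(P_0/2)^{1/2}$. Then

$$q_z=i\sigma q_{tt}+ig(z)|q|^2q,\qquad g(z)=\tfrac12\gamma P_0d\,e^{-\ell z},\qquad0\le z\le1,\tag{8}$$

where $\ell=\alpha d$ and $\sigma=-\operatorname{sgn}\beta_2$. The frequencies of the band become $\omega_m=m\Omega/M$, with $\Omega=\sqrt D$.

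We look for a solution of the form $q=\exp(i\int_0^zg+a+i\sigma\theta)$. Equation (8) turns into

$$a_z=-\theta_{tt}-2a_t\theta_t,\qquad \theta_z=a_{tt}+a_t^2-\theta_t^2+\sigma g\,(e^{2a}-1).\tag{9}$$

Linearized at frequency $\omega$, this reads

$$a_z=\omega^2\theta,\qquad\theta_z=(2\sigma g-\omega^2)a.\tag{10}$$

Let $U(\omega)$ be the transfer matrix of (10) over $[0,1]$. It is real and has determinant $1$. A small sideband $e^{i\omega t}$, $\omega>0$, starts with the amplitudes $(a,\theta)=(\frac12,-\frac{i\sigma}2)$. It therefore arrives with the gain

$$\mu(\omega)=\tfrac12\left[U_{11}+U_{22}+i\sigma(U_{21}-U_{12})\right],\qquad|\mu|^2=\tfrac14\Big(2+\sum_{j,k}U_{jk}^2\Big)\ge1,\tag{11}$$

together with an idler at $-\omega$, which the receiver discards.

Dispersion creates two difficulties. For $\sigma=1$, modulation instability makes the gain exponentially large in $\sqrt{P_0}$. For $\sigma=-1$, the gain oscillates rapidly in $\omega$ and has deep minima, so the injectivity argument of Section III fails.

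To match the input to the gain, set

$$c(z)=\sqrt{1+2g(z)},\qquad c_0=c(0),\qquad\Gamma=\frac{c_0^2}{1+c_0\Omega},\qquad \rho(z)=\begin{cases}\int_z^1c,&\sigma=1,\\[2pt]0,&\sigma=-1.\end{cases}$$

Let $n=2J$. For $\xi\in(-1,1)^n$ put $\zeta_j=\xi_j+i\xi_{j+J}$, and launch

$$q(0,\cdot)=1+u,\qquad u=\frac\varepsilon\Gamma S_w\zeta,\qquad w(s)=s^2(1-s)e^{-\rho(0)\Omega s},\tag{12}$$

with $\varepsilon$ chosen below. Let $F(\xi)\in\mathbb R^n$ list the real and imaginary parts of the Fourier coefficients $1,\dots,J$ of $\sqrt J\,e^{-i\int_0^1g}q(1,\cdot)$. We write $F'$ for its Jacobian matrix and $\mathbb D^n=\{\xi\in\mathbb C^n:\|\xi\|_\infty<1\}$.

The calculation has three steps, proved in Appendices A, B and C. The first controls the expansion in $\xi$ uniformly in the power and the frame length.

**Lemma 1.** *There is $\varepsilon\in(0,1)$, depending only on $\ell$ and $\Omega$, with*

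$$\log(1/\varepsilon)\le K[1+\ell+\log(1+\Omega)],$$

*such that $\|u\|_\infty\le1$ in (12), and $F$ extends holomorphically to $\mathbb D^n$ with operator norm $\|F'\|\le1$.*

The second shows that the gain repays the attenuation applied in (12), in geometric mean over the band.

**Lemma 2.** *Let*

$$R=\frac1\Omega\int_0^\Omega\log\frac{\Gamma e^{\rho(0)\omega}}{|\mu(\omega)|}\,d\omega .$$

*If $\sigma=-1$, then $R\le K[1+\ell+\log(1+\Omega)]$. If $\sigma=1$, then $R\le K(1+\ell+\Omega^2)$, and moreover $R\le K(1+\ell)$ when $c(1)^2\ge4(1+\Omega^2)^3$.*

The third replaces injectivity. It bounds the information carried by an analytic map in terms of its determinant at one point, with a constant independent of the dimension.

**Lemma 3.** *Let $F:\mathbb D^n\to\mathbb C^n$ be holomorphic and real at real points. Suppose that $\|F'\|\le1$ on $\mathbb D^n$ and $|\det F'(0)|=e^{-nL}>0$. Then there is $b\in[\frac14,\frac12]$ such that, for $X$ uniform on $[-b,b]^n$, an independent standard Gaussian vector $G$, and every $s>0$,*

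$$I\big(X;F(X)+sG\big)\ge n\left[\log\frac1s-K(1+L)\right].$$

## V. The Capacity of the Span

**Theorem 1.** *For the single-span channel (2), (3), the following bounds hold for all $\gamma,P_0,P_N>0$.*

*(a) If $\beta_2=0$, then $\Delta\le14\log2$.*

*(b) If $\beta_2>0$, then $\Delta\le K[1+\alpha d+\log(1+D)]$.*

*(c) If $\beta_2<0$, then $\Delta\le K[1+\alpha d+D]$. The stronger bound in (b) also holds here when $\gamma P_0d\,e^{-\alpha d}\ge4(1+D)^3$.*

*In particular, $C=W\log(1+P_0/P_N)-O(1)$ for every fixed span and band.*

*Proof.* Part (a) follows from (7). For (b) and (c), use the inputs (12) with $\varepsilon$ from Lemma 1. Their power is $\frac12P_0(1+\|u\|_2^2)\le P_0$. From $y$ the receiver can form $F(\xi)+sG$, with $s^2=JP_N/(MP_0)$.

In the orthonormal coordinates $\sqrt J\hat\zeta_m$, the map $F'(0)$ multiplies the $m$th complex coordinate by $\varepsilon\Gamma^{-1}w(m/M)\mu(\omega_m)$. The function $\mu$ is continuous and has no zeros, and $\int_0^1\log[s^2(1-s)]\,ds=-3$. Hence, as $M\to\infty$,

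$$L=-\frac1J\sum_{m=1}^J\log\left|\frac\varepsilon\Gamma\, w\!\left(\frac mM\right)\mu(\omega_m)\right|\longrightarrow\log\frac1\varepsilon+3+R .$$

Lemma 3 now gives

$$\frac CW\ge\log\frac{P_0}{P_N}-K\left(4+\log\frac1\varepsilon+R\right).$$

If $P_0\ge P_N$, then $\log(1+P_0/P_N)\le\log(P_0/P_N)+\log2$, and Lemmas 1 and 2 finish the proof. If $P_0<P_N$, then $\Delta\le\log2$ because $C\ge0$. ∎

At zero dispersion the order of this bound is exact.

**Theorem 2.** *There is an absolute constant $\delta>0$ such that $\Delta\ge\delta$ whenever $\beta_2=0$ and both $\gamma P_0L_{\rm eff}$ and $P_0/P_N$ exceed $1/\delta$.*

*Proof.* Use units in which $P_0=W=1$. Write $\phi=\gamma L_{\rm eff}$, $r=|x|^2$ and $q=xe^{i\phi r}$. If the theorem fails, there is a sequence of channels and inputs with $M\ge2$, $\phi\to\infty$, $P_N\to0$ and

$$I(x;y)/M\ge\log(1+1/P_N)-o(1).$$

For each $t$, the $M$ samples $y(t+j)$ then have differential entropy at least $M[\log\pi e-o(1)]$. By the chain rule, the entropies of the $M$ cyclically adjacent pairs sum to at least twice this amount.

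Take $t$ random and uniform over the period. By concavity, the pair $(y(t),y(t+1))$ has entropy at least $2\log\pi e-o(1)$. Its second moment is at most $2+o(1)$. So its relative entropy to the standard complex Gaussian tends to zero, and its second moment tends to $2$. The latter fact gives $\mathbb E\|q-\Pi q\|_2^2\to0$. Since $|q|=|x|$, Pinsker's inequality now shows that

$$\big(|x(t)|,|x(t+1)|\big)\ \text{tends in law to a pair of independent Rayleigh variables.}\tag{13}$$

Let $s$ be independent and uniform on $[0,1]$. We have

$$\|q(\cdot+s/\phi)-q\|_2\le2\|q-\Pi q\|_2+2\pi\|q\|_2/\phi,$$

so $q(t+s/\phi)-q(t)\to0$ in probability. The band limit bounds $\mathbb E|x_t|^2$ and $\mathbb E|r_{tt}|$. By Taylor's formula, therefore,

$$x(t)\left(e^{isr_t(t)}-1\right)\to0\quad\text{in probability}.$$

Since $s$ is uniform and independent, $\min(|x|,|r_t|)\to0$ in probability. As $|r_t|\le2|x||x_t|$, it follows that $r_t\to0$ in probability.

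Fix $\eta>0$ and let $f=(\eta^2+r)^{1/2}$. Then $|f_t|\le\min(|x_t|,|r_t|/2\eta)$. Thus $f_t$ is bounded in mean square and tends to zero in probability, so $\mathbb E|f(t+1)-f(t)|\le\mathbb E|f_t|\to0$. But $f$ is within $\eta$ of $|x|$, and $\eta$ is arbitrary. This contradicts (13). ∎

## VI. Discussion and Conclusions

The choice of input matters greatly at high power. Consider a flat Gaussian input at $\beta_2=0$, with normalized autocorrelation $k(t)$, and let $\phi=\gamma P_0L_{\rm eff}$. The output autocorrelation is $P_0k/[1+\phi^2(1-|k|^2)]^2$ [3]. Since $W\int|k|^2dt=1$ and $1-|k|^2\ge\min(1,W^2t^2)/K$ for $|t|\le T/2$, the power left in the band is

$$P_0W\int_{-T/2}^{T/2}\frac{|k|^2\,dt}{[1+\phi^2(1-|k|^2)]^2}\le\frac K{\gamma L_{\rm eff}} .$$

At fixed noise, the rate of this input is therefore bounded in $P_0$, while the capacity grows as $W\log P_0$. The warning against Gaussian estimates in [2], illustrated there on a model channel, thus applies to the band-limited fiber itself.

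Our signals avoid the broadening because their intensity is nearly constant. A stronger pump requires a weaker modulation, but it also amplifies that modulation more strongly. The two effects cancel up to a factor independent of the power. Placing the pump at the edge of the band sends the idlers outside it, so both quadratures of every data mode remain usable.

The same gain would act on any noise entering before the end of the fiber. Our theorems therefore make no claim about transmitter noise or links with several noisy amplifiers, and they are consistent with the bound of [10]. We have not evaluated $K$, and the bounds are not intended as numerical estimates for present systems. Whether the dependence on $D$ and $\alpha d$ can be removed remains open.

In conclusion, the quadratic growth of the leakage correction does not continue beyond the perturbative regime. For a fixed single span with noise only at the output, leakage costs a bounded number of bits per second per hertz at all powers.

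## Appendix A. Convergence of the Expansion

We prove Lemma 1. We use amplitude–phase variables with analytic norms, as in semiclassical analysis [14], and unit frequency blocks, as in [15].

The letter $B$ denotes any quantity of the form $e^{K(1+\ell)}(1+\Omega)^K$. We will impose finitely many conditions of the form $\varepsilon\le1/B$.

### 1. The norms

Fix a smooth $\chi$ supported in $[-\frac34,\frac34]$ with $\sum_{k\in\mathbb Z}\chi(\omega-k)=1$. For a trigonometric polynomial $f$, let $f^{(k)}$ be the result of applying the Fourier multiplier $\chi(\omega-k)$. For $p=2,\infty$ put

$$|f|_{z,p}=\sum_k\sum_\pm\big\|f^{(k)}(\cdot\pm i\rho(z))\big\|_p .$$

Fix a point $\xi\in\mathbb D^n$ and a direction $\eta\in\mathbb C^n$ with $|\eta|=\sqrt J$. For $f$ depending holomorphically on $\xi$, define

$$\|f\|_{(z)}=|f|_{z,\infty}+|\partial_\eta f|_{z,2}.$$

We use four facts, with constants independent of the period.

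1. *Products.* We have $\|f\tilde f\|_{(z)}\le K\|f\|_{(z)}\|\tilde f\|_{(z)}$. This follows from the Leibniz rule, because a product of two blocks meets at most five blocks.

2. *Multipliers.* Suppose that, for some real $t_k$, the function $e^{-it_k\omega}m(\omega)$ and its derivative are bounded by $m_0$ on $[k-1,k+1]$. Then $m$ acts on the $k$th block with $L^p$ norm at most $Km_0$. Indeed, after a smooth cutoff, its kernel has $L^1$ norm at most $Km_0$ by Cauchy–Schwarz and Plancherel.

3. *Derivatives.* If the spectrum of $f$ lies in $[-j\Omega,j\Omega]$, then $\|f_t\|_{(z)}\le j\Omega\|f\|_{(z)}$. This is Bernstein's inequality.

4. *Strips.* By the three-lines theorem, the $L^p$ norm of a block on any horizontal line of a strip is at most the larger of its norms on the two edges. In particular $\|f\|_p\le|f|_{z,p}$, and $\|f\|_{(z)}\le2\|f\|_{(z')}$ for $z\ge z'$.

### 2. The linear estimate

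Put $N_z(a,v)=c(z)\|a\|_{(z)}+\|a_t\|_{(z)}+\|v\|_{(z)}$. We claim that solutions of

$$a_z=-v_t+f_1,\qquad v_z=(a_{tt}+2\sigma ga)_t+f_2\tag{14}$$

satisfy

$$N_z(a,v)\le B\left[N_0(a,v)+\int_0^zN_{z'}(f_1,f_2)\,dz'\right].\tag{15}$$

Let $\Lambda=(c^2+\omega^2)^{1/2}$. Since $c\ge1$, the multipliers $c/\Lambda$ and $\omega/\Lambda$ are bounded by fact 2. Also $\Lambda=c\,(c/\Lambda)+\omega\,(\omega/\Lambda)$. Hence $N_z$ is equivalent to $\|\Lambda a\|_{(z)}+\|v\|_{(z)}$.

Let $\Sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\Sigma_2=\begin{pmatrix}0&-i\\i&0\end{pmatrix}$. In the variables $(\Lambda a,v)$, the generator of (14) is

$$\mathcal L+\begin{pmatrix}-\ell g/\Lambda^2&0\\-i\sigma\omega/\Lambda&0\end{pmatrix},\qquad \mathcal L=\begin{cases}-i\omega\Lambda\,\Sigma_1,&\sigma=-1,\\[4pt]\dfrac{\omega c^2}\Lambda\Sigma_2-\dfrac{i\omega^3}\Lambda\Sigma_1,&\sigma=1.\end{cases}$$

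The second matrix acts with norm at most $K(1+\ell)$. By Duhamel's formula and Gronwall's inequality, it suffices to bound the propagator $\Phi$ of $\mathcal L$ by $K$ on each block, from the norm at $z'$ to the norm at $z\ge z'$.

*Normal dispersion, $\sigma=-1$.* On the fixed eigenvectors of $\Sigma_1$, the propagator is $\exp(\mp i\int_{z'}^z\omega\Lambda)$. Since $|\partial_\omega^2(\omega\Lambda)|\le3$, fact 2 applies after the linear part of the phase at $\omega=k$ is removed.

*Anomalous dispersion, $\sigma=1$, blocks $k\ge2$.* Here $\omega\ge1$. Put $\Psi=\exp(-\omega\int_{z'}^zc)\,\Phi$, so that

$$e^{\rho(z)\omega}\Phi=\Psi e^{\rho(z')\omega},\qquad e^{-\rho(z)\omega}\Phi=e^{-2\rho(z)\omega}\Psi e^{\rho(z')\omega}.$$

The factor $e^{-2\rho\omega}$ and its derivative are bounded by $1$. By fact 2, it remains to bound $\Psi$ and $\partial_\omega\Psi$.

The generator of $\Psi$ is $-Q-i(\omega^3/\Lambda)\Sigma_1$, where $Q=c\omega-(\omega c^2/\Lambda)\Sigma_2$. The Hermitian matrix $Q$ has fixed eigenvectors and the positive eigenvalues

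$$Q_-=\frac{c\,\omega^3}{\Lambda(\Lambda+c)},\qquad Q_+=\frac{c\,\omega(\Lambda+c)}\Lambda .$$

Logarithmic differentiation gives $|\partial_\omega Q_\pm|\le3Q_\pm$. Moreover,

$$\left|\partial_\omega\frac{\omega^3}\Lambda\right|\le\frac{3\omega^2}\Lambda=\frac{3(\Lambda+c)}{c\,\omega}Q_-\le9Q_- .$$

For a fixed vector $f_0$, let $f=\Psi f_0$. Then $\frac12\partial_z|f|^2=-|Q^{1/2}f|^2$, and

$$\tfrac12\partial_z|f_\omega|^2\le-|Q^{1/2}f_\omega|^2+12\,|Q^{1/2}f|\,|Q^{1/2}f_\omega|\le36\,|Q^{1/2}f|^2 .$$

Thus $|f_\omega|^2+36|f|^2$ does not increase. This gives $\|\Psi\|\le1$ and $\|\partial_\omega\Psi\|\le6$. The blocks $k\le-2$ follow by changing the signs of $\omega$ and $v$.

*Anomalous dispersion, blocks $|k|\le1$.* Write

$$\mathcal L=c\,\omega\Sigma_2-Q_-\Sigma_2-i(\omega^3/\Lambda)\Sigma_1 .$$

On the eigenvectors of $\Sigma_2$, the first term generates translations of $t$ by $\pm i[\rho(z')-\rho(z)]$. These are bounded from the norm at $z'$ to the norm at $z$ by fact 4. The other two terms, and their derivatives, are bounded by $K$ for $|\omega|\le2$. Gronwall's inequality absorbs them, and (15) is proved.

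### 3. The initial data

Let $\tilde u$ be the complex-linear function of $\xi$ that equals $\bar u$ for real $\xi$. Translating $u$ or $\Omega\,\partial_t^{-1}u$ by $\pm i\rho(0)$ produces, up to a unimodular factor, the spectral shapes

$$w_1(s)=s^j(1-s)e^{-bs},\qquad j\in\{1,2\},\quad b\ge0 .$$

These are bounded by $1$ and vanish at both ends. Their derivatives, extended by zero, have total variation at most $K$, uniformly in $b$. Hence $|\check w_1(\tau)|\le K/(1+\tau^2)$.

We use (4) for the supremum norm and Parseval's identity for the $\eta$-derivative. The band meets at most $\Omega+3$ blocks, so

$$\|u\|_{(0)}+\Omega\|\partial_t^{-1}u\|_{(0)}\le K(1+\Omega)\frac\varepsilon\Gamma,\qquad c_0\|u\|_{(0)}\le B\varepsilon.\tag{16}$$

The second bound uses $c_0/\Gamma\le1+\Omega$. The same bounds hold for $\tilde u$. The initial values for (9) are

$$a=\tfrac12\left[\log(1+u)+\log(1+\tilde u)\right],\qquad\theta=\tfrac{\sigma}{2i}\left[\log(1+u)-\log(1+\tilde u)\right].$$

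### 4. The series

Put $v=\theta_t$ and $E(a)=e^{2a}-1-2a$. Then (9) gives (14) with

$$f_1=-2a_tv,\qquad f_2=\partial_t\left[a_t^2-v^2+\sigma gE(a)\right].$$

Expand $(a,v)=\sum_{j\ge1}(a_j,v_j)$ into terms homogeneous of degree $j$ in $\xi$. Each term is determined by the preceding ones through (14). By induction, its spectrum lies in $[-j\Omega,j\Omega]$. By (16), its initial value satisfies $N_0(a_j,v_j)\le(B\varepsilon)^j$.

Let $\nu_j=\sup_ze^{-jz}N_z(a_j,v_j)$. Let $\nu$ be the formal power series with coefficients $\nu_j$, and write $\{\cdot\}_j$ for the $j$th coefficient of a series. Facts 1 and 3, together with $g\le c^2$ and $c\ge1$, bound the forcing of degree $j$:

$$N_z(f_{1,j},f_{2,j})\le Kj\Omega\,e^{jz}\,\{\nu^2e^{K\nu}\}_j .$$

Integration in $z$ cancels the factor $j$, so (15) gives

$$\nu_j\le B(B\varepsilon)^j+B\{\nu^2e^{K\nu}\}_j .$$

For small enough $\varepsilon$, the partial sums $S_j=\sum_{i\le j}(2e)^i\nu_i$ therefore obey

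$$S_j\le B\varepsilon+BS_{j-1}^2e^{KS_{j-1}},\qquad S_0=0 .$$

After one more condition of the form $\varepsilon\le1/B$, induction yields $S_j\le2B\varepsilon$ for all $j$. Consequently

$$\sum_{j\ge1}2^j\sup_zN_z(a_j,v_j)\le B\varepsilon.\tag{17}$$

Because of the factor $2^j$, the series may be differentiated in $t$ any number of times. Define $\theta$ by integrating the second equation of (9) in $z$. Then $\theta_t=v$, and $(a,\theta)$ is a smooth solution of (9), holomorphic in $\xi\in\mathbb D^n$. For real $\xi$ it is real, and by uniqueness it gives the solution of (8).

### 5. The phase

Estimate (17) controls $\theta_t$. We also need a bound on $\theta$ itself that is independent of $g$. Put $r=\frac12(e^{2a}-1)$. By (9),

$$r_z=-(\theta_t+2rv)_t,\qquad r(0)=\tfrac12(u+\tilde u+u\tilde u).$$

Split $r(0)=\partial_t\psi_0+r_*$ as follows.

- If $c_0\Omega>1$, take $\psi_0=\frac12\partial_t^{-1}(u+\tilde u)$ and $r_*=\frac12u\tilde u$. In this case $c_0/(\Gamma\Omega)\le2$.
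- If $c_0\Omega\le1$, take $\psi_0=0$ and $r_*=r(0)$. In this case $c_0^2/\Gamma\le2$.

In both cases (16) gives $N_0(\psi_0,\theta)+c_0^2\|r_*\|_{(0)}\le B\varepsilon$.

Define $\psi$ by $\psi_z=-\theta_t-2rv$ and $\psi(0)=\psi_0$. Then $r=\psi_t+r_*$ for all $z$. Since $a=r-\frac12E(a)$, the pair $(\psi,\theta)$ again solves (14), now with

$$f_1=-2rv,\qquad f_2=\left(r_*-\tfrac12E(a)\right)_{tt}+2\sigma gr_*+a_t^2-v^2 .$$

By (16) and (17), the norms $N_z$ of the homogeneous parts of this forcing sum to at most $B\varepsilon$. Applying (15) in each degree and summing, we get $\|\theta\|_{(1)}\le B\varepsilon$.

At $z=1$ we therefore have

$$\|a\|_\infty+\|\theta\|_\infty+\|\partial_\eta a\|_2+\|\partial_\eta\theta\|_2\le B\varepsilon .$$

Extend $F$ to $\mathbb D^n$ by using $e^{a-i\sigma\theta}$ in place of the complex conjugate of $e^{a+i\sigma\theta}$. Bessel's inequality gives $|\partial_\eta F|\le B\varepsilon\sqrt J=B\varepsilon|\eta|$. Taking $\varepsilon=1/B$, with $B$ large enough, proves Lemma 1. ∎

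## Appendix B. The Mean Parametric Gain

We prove Lemma 2. Let $(a,\theta)$ solve (10) with initial value $(1,0)$. By (11), $2|\mu|\ge|(a(1),\theta(1))|$.

### 1. Normal dispersion

If $c_0^2<2e^{2\ell}(1+\Omega^2)$, the claim follows from $\Gamma\le c_0^2$ and $|\mu|\ge1$. Otherwise put $b=(2g+\omega^2)^{1/2}$, and note that

$$\ell\le\tfrac12e^{-\ell}c_0^2\le b^2\le2c_0^2 .$$

Introduce the Prüfer variables $ba=r\cos\vartheta$ and $-\omega\theta=r\sin\vartheta$, with $\vartheta(0)=0$. They obey

$$\frac{r_z}r=-\frac{\ell g}{b^2}\cos^2\vartheta,\qquad\vartheta_z=\omega b+\frac{\ell g}{2b^2}\sin2\vartheta .$$

In particular $r(1)\ge e^{-\ell/2}b(0)$. Differentiation in $\omega$ gives

$$\partial_z\vartheta_\omega=\frac{\ell g\cos2\vartheta}{b^2}\,\vartheta_\omega+\left[b+\frac{\omega^2}b-\frac{\ell g\omega}{b^4}\sin2\vartheta\right].$$

The coefficient of $\vartheta_\omega$ is at most $\ell/2$ in absolute value, and the bracket lies between $b/2$ and $5b/2$. Hence $c_0/B_1\le\vartheta_\omega\le B_1c_0$ at $z=1$, where $B_1=e^{K(1+\ell)}$.

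As $\omega$ runs over $[0,\Omega]$, the final angle thus increases from $0$ to some $\Theta\in[c_0\Omega/B_1,\,B_1c_0\Omega]$. If $\omega$ is uniform, this angle has density at most $B_1^2/\Theta$. Therefore

$$\Pr\big\{|\sin\vartheta|\le x\min(1,\Theta)\big\}\le KB_1^2x\qquad(0<x\le1).$$

Integrating this tail bound, we find that the mean of $\log|\sin\vartheta|$ is at least $\log\min(1,c_0\Omega)-K(1+\ell)$. Finally,

$$2|\mu|\ge\frac{r(1)|\sin\vartheta|}\Omega,\qquad\Gamma\le\frac{c_0}\Omega\min(1,c_0\Omega).$$

Together these give $R\le K(1+\ell)$.

### 2. Anomalous dispersion

Let $z_1$ be the last point of $[0,1]$ at which $c^2\ge4(1+\Omega^2)$, and let $z_1=0$ if there is none. If $z_1>0$, put $b=(2g-\omega^2)^{1/2}$ on $[0,z_1]$. There

$$\frac{\sqrt3}2c\le b\le c,\qquad\omega(c-b)\le\frac{\Omega(1+\Omega^2)}c,\qquad-\ell\le\frac{b_z}b\le0.\tag{18}$$

The variables $X=ba$ and $Y=\omega\theta$ obey

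$$X_z=\frac{b_z}bX+\omega bY,\qquad Y_z=\omega bX .$$

The off-diagonal coefficients are nonnegative, so we may compare with the system whose diagonal coefficients both equal $-\ell$. With $S=\int_0^{z_1}b$, this gives

$$a(z_1)\ge e^{-\ell}\cosh\omega S,\qquad\omega\,\theta(z_1)\ge e^{-\ell}b(0)\sinh\omega S.\tag{19}$$

The first inequality also holds when $z_1=0$, with $S=0$. By (18) and the definition of $z_1$,

$$\omega\,[\rho(0)-S]\le2(1+\Omega^2).\tag{20}$$

Suppose that $z_1<1$. Then $\Gamma\le c_0^2\le4e^\ell(1+\Omega^2)$. On $[z_1,1]$ the symmetric part of the matrix of (10) has norm $g\le2(1+\Omega^2)$. So the solution shrinks there by at most the factor $e^{2(1+\Omega^2)}$. With (19) and (20), this gives $R\le K(1+\ell+\Omega^2)$.

Suppose that $z_1=1$. Then $\frac12e^{-\ell}c_0\le S\le c_0$. Since $\sinh x\ge xe^x/(1+2x)$, inequality (19) yields

$$\theta(1)\ge\tfrac18e^{-2\ell}\,\Gamma e^{\omega S}.$$

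With (20), this gives the same bound on $R$.

If $c(1)^2\ge4(1+\Omega^2)^3$, then $z_1=1$, and (18) improves the right side of (20) to $\frac12$. In that case $R\le K(1+\ell)$. ∎

## Appendix C. The Information Carried by an Analytic Map

We prove Lemma 3. The idea is to reveal $X$ to the receiver with increasing precision, as in the incremental channels of [16]. We show that, given the output, all these disclosures together carry at most $Kn(1+L)$ nats. We may assume $s\le1$.

### 1. The determinant at a typical point

If $f$ is holomorphic in the unit disc, with $|f|\le1$ and $f(0)\ne0$, then

$$\int_{1/4}^{1/2}\log\frac1{|f(b)|}\,db\le K\log\frac1{|f(0)|}.\tag{21}$$

To see this, factor $f$ into Blaschke factors and a zero-free function bounded by $1$. Harnack's inequality proves (21) for every factor without a zero in $|b|<\frac34$. For each remaining factor the integral is bounded by an absolute constant, while the logarithm on the right is at least $\log\frac43$. Summing proves (21).

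Apply (21) to $f(b)=\det F'(b\xi)$, and average over $\xi\in[-1,1]^n$. We obtain $b\in[\frac14,\frac12]$ such that, for $X$ uniform on $[-b,b]^n$,

$$\mathbb E\sum_{i=1}^n\log\frac1{\lambda_i(X)}\le KnL.\tag{22}$$

Here $\lambda_i(x)\le1$ are the ordered singular values of $F'(x)$.

### 2. Second derivatives

For $\|x\|_\infty\le\frac12$, Cauchy's estimate gives

$$|F''(x)[h,k]|\le2\|h\|_\infty|k|.\tag{23}$$

Take for $h$ a vector of independent random signs, and average the square of (23). This shows that $F''(x)[\cdot,k]$ has Hilbert–Schmidt norm at most $2|k|$.

Mirsky's inequality [17] states that the Euclidean distance between the ordered singular values of two matrices is at most their Hilbert–Schmidt distance. For $x$ and $x+h$ in $[-\frac12,\frac12]^n$, it gives

$$\sum_i\big[\lambda_i(x+h)-\lambda_i(x)\big]^2\le4|h|^2.\tag{24}$$

Next let $\tau>0$. Split $h=h'+h''$, where $h'$ keeps the coordinates of size at most $\sqrt\tau$. Apply (23) to the two terms of $F''[h,h]=F''[h',h]+F''[h,h'']$, using $\|h\|_\infty\le1$. The Taylor remainder $r=F(x+h)-F(x)-F'(x)h$ then satisfies

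$$|r|\le\sqrt\tau\,|h|+\Big(\frac1\tau\sum_jh_j^4\Big)^{1/2}.\tag{25}$$

### 3. Estimation at one scale

Let $Y=F(X)+sG$ and $\tau_k=2^{-k}$. Choose $k_*\ge0$ with $s\le\tau_{k_*}<2s$. For $0\le k\le k_*$, let $V_k=X+\tau_kG_k$, where the $G_k$ are further independent standard Gaussian vectors.

Fix $k$ and write $\tau=\tau_k$. Put $\hat X=\mathbb E[X\mid V_k]$, which lies in $[-b,b]^n$, and $h=X-\hat X$. Given $V_k$, the coordinates of $X$ are independent Gaussians conditioned to an interval. Such conditioning does not increase the variance [18], so

$$\operatorname{Cov}(h\mid V_k)\le\tau^2I.\tag{26}$$

Also $h=-\tau(G_k-\mathbb E[G_k\mid V_k])$, so $\mathbb Eh_j^4\le48\tau^4$. By (25),

$$Y-F(\hat X)=F'(\hat X)h+r+sG,\qquad\mathbb E|r|^2\le98\,n\tau^3.\tag{27}$$

Set $\kappa_k=\max\{\tau^{1/4},(s/\tau)^{1/2}\}$. Let $P$ project onto the right singular vectors of $F'(\hat X)$ with singular value at most $\kappa_k$. Let $S$ be the pseudoinverse of $F'(\hat X)(I-P)$, so that $\|S\|\le1/\kappa_k$. Both matrices are functions of $V_k$.

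The estimate $\hat X+S[Y-F(\hat X)]$ of $X$ has the error $Ph-S(r+sG)$, whose two terms are orthogonal. By (26) and (27), its mean square $e_k$ satisfies

$$e_k\le\tau^2\,\mathbb E\operatorname{rank}P+Kn\,\frac{\tau^3+s^2}{\kappa_k^2}.$$

By (24),

$$\operatorname{rank}P\le\#\{i:\lambda_i(X)\le2\kappa_k\}+\frac{4|h|^2}{\kappa_k^2}.$$

Combining these bounds, we obtain

$$\frac{e_k}{\tau_k^2}\le\mathbb E\,\#\{i:\lambda_i(X)\le2\kappa_k\}+Kn\left(\tau_k^{1/2}+\frac s{\tau_k}\right).\tag{28}$$

### 4. Summation over the scales

A number $\lambda\in(0,1]$ satisfies $\lambda\le2\kappa_k$ for at most $2+6\log_2(2/\lambda)$ values of $k\in\{0,\dots,k_*\}$. The last two terms of (28) form geometric series. Hence (22) gives

$$\sum_{k=0}^{k_*}\frac{e_k}{\tau_k^2}\le Kn(1+L).$$

The maximum-entropy bound for a Gaussian channel gives $I(X;V_0\mid Y)\le n$ and

$$I(X;V_{k+1}\mid Y,V_0,\dots,V_k)\le\frac n2\log\left(1+\frac{e_k}{n\tau_{k+1}^2}\right)\le\frac{2e_k}{\tau_k^2}.$$

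By the chain rule, $I(X;V_0,\dots,V_{k_*}\mid Y)\le Kn(1+L)$. It follows that

$$I(X;Y)\ge I(X;V_{k_*})-Kn(1+L).$$

Finally, the differential entropy of $V_{k_*}$ is at least that of $X$, so

$$I(X;V_{k_*})\ge n\log(2b)-\frac n2\log\left(2\pi e\,\tau_{k_*}^2\right)\ge n\log\frac1s-Kn .$$

This proves Lemma 3. ∎
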